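# Graph Convolution with Arbitrary Node Features: An Integer Exponent for Out-of-Distribution Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear classifier trained after a graph convolution can stay accurate when the edge probabilities of a stochastic block model change. This is known for symmetric Gaussian features. We ask which changes of the graph are safe for *every* choice of features. Let the intra- and inter-class edge probabilities move from $(p,q)$ to $(p',q')$. If $q'/p'\le q/p$, we show that the test error is at most a constant times the $k$-th root of the training error, up to small additive terms, where
$$k=\left\lceil \frac{p^2-q^2}{pp'-qq'}\right\rceil .$$
This exponent is optimal, including the rounding. If $q'/p'>q/p$, a single outlying node can force every classifier that separates the training data to fail on half of the test graph. We then show that only the bias is at fault. After resetting it from the training data, any accurate linear classifier generalizes to every homophilic block model of comparable density.

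## 1 Introduction

Graph convolution [16] replaces the features of a node by their average over its neighborhood. A classifier trained on these averages is often used later on another graph, which may be sparser, denser, or less aligned with the classes. It is therefore important to know when accuracy on one graph implies accuracy on another.

Baranwal, Fountoulakis and Jagannath [4] studied this for the contextual stochastic block model (CSBM) [9], whose features are two Gaussians with the same isotropic covariance. When the means are far enough apart, the cross-entropy minimizer is close to the hyperplane that bisects them. That hyperplane does not depend on the edge probabilities, so it remains accurate when they change. They also ran experiments on real networks, keeping the features fixed and perturbing the edges. Those features have no Gaussian symmetry, and no formula for the minimizer is available.

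This suggests a question in which the feature model plays no role. *Suppose we know only that a classifier is accurate after convolution with one block model. On which other block models must it be accurate, and how accurate must it be?* It is not clear that any nontrivial guarantee exists. For large degrees, a typical test neighborhood has a size or a class composition that essentially never occurs in training.

### 1.1 Previous work

The closest result is Theorem 2 of [4]. Later work extended the analysis of graph convolution to deeper networks [5, 19] and examined shifts in homophily and degree [2, 3, 17, 21]. These block model calculations rely on Gaussian features. For example, Bao et al. [3] show that in the centered Gaussian model a structure shift degrades the representation but leaves the optimal classifier unchanged. Theorem 2 below shows that one outlier can make the trained classifier itself the cause of failure.

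A second line of work studies transferability and inductive generalization across large graphs [14, 15], motivated by convergence to a common limit object. In our problem the underlying model changes. For expressive graph networks, Yehudai et al. [20] show that fitting the training graphs gives no guarantee on unseen local patterns. We find that a single convolution does admit such a guarantee.

We measure generalization by a version of the transfer exponent of Hanneke and Kpotufe [13], with errors in place of excess errors. We know of no earlier determination of such an exponent for graph convolution with unrestricted features. Our proofs borrow from the study of nonnegative subset sums [1, 7, 18], and we indicate the sources where they are used.

### 1.2 Our contributions

Call $(p-q)/(p+q)$ the homophily of the graph. Our findings are as follows.

- If homophily does not decrease, then every classifier generalizes, for all features. A training error $\epsilon$ becomes at most about $\epsilon^{1/k}$, with $k$ as in the abstract, and this is attained.
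- Under the same condition, every linear classifier that separates the labeled nodes of one training graph has test error $O((d\log n/n)^{1/k}+p)$. Here $n$ is the number of nodes and $d$ is the number of features.
- If homophily decreases by any fixed amount, there is no such guarantee, even for the cross-entropy minimizer on separable data.
- Moving the decision threshold to the midpoint of the two class medians restores a polynomial guarantee for every positive test homophily. This needs no information about the test graph.

Section 2 gives examples, and Section 3 collects facts about neighborhoods. Section 4 determines the exponent, and Section 5 treats trained classifiers.

### 1.3 The model

Fix labels $y\in\{\pm1\}^n$ and let $C_\pm=\{i:y_i=\pm1\}$. In the training graph, distinct nodes are joined independently, with probability $p$ within a class and $q$ across classes. The test graph is drawn independently on the same nodes with probabilities $p'$ and $q'$. Primes on graph quantities refer to the test graph.

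Let $N_i$ consist of $i$ and its neighbors. The feature matrix $X\in\mathbb R^{n\times d}$, where $d\le n$, is arbitrary but fixed before the edges are drawn. As in [4], the convolved features are
$$\tilde X_i=\frac1{|N_i|}\sum_{j\in N_i}X_j .$$

For $f\in\mathbb R^n$ and $J\subseteq[n]$, write $f(J)=\sum_{j\in J}f_j$. The *score vector* $f$ classifies node $i$ by the sign of $f(N_i)$. Its errors on the two distributions are
$$\operatorname{err}(f)=\frac1n\sum_i\mathbb P\big(y_if(N_i)\le0\big),\qquad \operatorname{err}'(f)=\frac1n\sum_i\mathbb P\big(y_if(N_i')\le0\big).$$
The linear classifier $\operatorname{sign}(\langle\tilde X_i,w\rangle+b)$ corresponds to $f=Xw+b\mathbf 1$, and we then write $\operatorname{err}'(w,b)$. Score vectors also cover any network applied to the individual nodes before the convolution.

Each label is revealed independently with a fixed probability $\beta>0$, and $S$ denotes the set of labeled nodes. Let $\widehat{\operatorname{err}}(w,b)$ be the fraction of $i\in S$ with $y_i(\langle\tilde X_i,w\rangle+b)\le0$. The training problem of [4] is
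$$\mathrm{OPT}(R)=\min_{\|w\|\le R,\ b\in\mathbb R}\ \frac1{|S|}\sum_{i\in S}\log\Big(1+e^{-y_i(\langle\tilde X_i,w\rangle+b)}\Big).\tag{1}$$

### 1.4 Results

Let $D=n(p+q)/2$ and $\Gamma=(p-q)/(p+q)$, and define
$$\kappa=\frac{p^2-q^2}{pp'-qq'}=\frac{D}{D'}\cdot\frac{2\Gamma}{\Gamma+\Gamma'},\qquad k=\lceil\kappa\rceil .$$

**Assumption 1.** We have $p>q>0$ and $p'>q'>0$, the ratios $p:q:p':q'$ do not depend on $n$, and $|C_\pm|=(\frac12+o(1))n$.

**Assumption 2.** We have $p=\omega(\log n/n)$ and $p=o(1)$.

All statements are for large $n$. The constants $C,c>0$ may change from line to line. They depend only on the fixed ratios and on $\beta$, and never on the features or the classifier.

**Theorem 1.** *Let Assumption 1 hold, and in parts 2 and 3 also Assumption 2.*

1. *If $\Gamma'\ge\Gamma$, then for every $f\in\mathbb R^n$,*
$$\operatorname{err}'(f)\le C\big(\operatorname{err}(f)^{1/k}+p+e^{-cD}\big).$$
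2. *If $\Gamma'\ge\Gamma$, then for every sequence $\eta$ with $p\le\eta=o(1)$ there is an $f$ with*
$$\operatorname{err}(f)\le C\eta^k\qquad\text{and}\qquad\operatorname{err}'(f)\ge c\eta .$$
*If moreover $k\ge2$, there is an $f$ with $\operatorname{err}(f)\le n^{-\omega(1)}$ and $\operatorname{err}'(f)\ge cp$.*
3. *If $\Gamma'<\Gamma$, there is an $f$ with $\operatorname{err}(f)\le n^{-\omega(1)}$ and $\operatorname{err}'(f)\ge\frac12-o(1)$.*

Part 2 shows that the exponent $1/k$ cannot be increased, and that the term $p$ is needed when $k\ge2$. The optimal exponent is thus a step function of the edge probabilities. Part 1 needs no lower bound on the density, and it is informative already for large constant degree.

The next theorem concerns classifiers chosen after seeing one training graph. Its lower bounds apply to every classifier that fits the labels.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

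1. *Let $\Gamma'\ge\Gamma$. For any $X$, with probability $1-o(1)$, all $(w,b)$ satisfy*
$$\operatorname{err}'(w,b)\le C\Big(\widehat{\operatorname{err}}(w,b)+\frac{d\log n}{n}\Big)^{1/k}+Cp .$$
2. *Let $\Gamma'\ge\Gamma$ and $k\ge2$. There are features with $d=1$ such that, with probability $1-o(1)$, the convolved training data are linearly separable and every $(w,b)$ with $\widehat{\operatorname{err}}(w,b)=0$ has $\operatorname{err}'(w,b)\ge cn^{-1/k}/\log n$.*
3. *Let $\Gamma'<\Gamma$. There are features with $d=1$, and with $X_i=y_i$ for all but one node, such that the following holds with probability $1-o(1)$. The convolved training data are linearly separable, and every $(w,b)$ with $\widehat{\operatorname{err}}(w,b)=0$ has $\operatorname{err}'(w,b)\ge\frac12-o(1)$. On the other hand, $\operatorname{err}'(1,0)\le Cp$.*

The minimizer of (1) has $\widehat{\operatorname{err}}\le\mathrm{OPT}(R)/\log2$, so part 1 applies to it for every $R$. Parts 2 and 3 apply to it for all $R\ge C\log n$.

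In part 3 the weight has the right sign and the bias is misplaced. Our last theorem shows that repairing the bias always suffices. Let $\tau_\pm(w)$ be a median of $\langle\tilde X_i,w\rangle$ over $i\in S\cap C_\pm$, and put
$$b^\circ(w)=-\tfrac12\big(\tau_+(w)+\tau_-(w)\big).$$
This is a robust version of the midpoint used in [4].

**Theorem 3.** *Let Assumptions 1 and 2 hold, with no relation assumed between $\Gamma$ and $\Gamma'$. For any $X$, with probability $1-o(1)$, all $(w,b)$ satisfy*
$$\operatorname{err}'\big(w,b^\circ(w)\big)\le C\Big(\widehat{\operatorname{err}}(w,b)+\frac{d\log n}{n}+p\Big)^{c}.$$

So far the two graphs share their features, as in the real-data experiments of [4]. The upper bounds extend to resampled features, and hence to a CSBM with arbitrary class distributions, at the following cost.

**Proposition 4.** *Let Assumptions 1 and 2 hold. Suppose that $X$ is random with independent rows, and let $X'$ be an independent copy. With probability $1-o(1)$, all $(w,b)$ satisfy*
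$$\operatorname{err}'(X'w+b\mathbf 1)\le4\operatorname{err}'(Xw+b\mathbf 1)+Cpd\log n .$$

### 1.5 Proof sketch for Theorems 1–3

A node of $C_+$ is misclassified when its neighborhood has a nonpositive sum, and disjoint unions preserve this property. We use this to assemble a training error out of test errors.

Start with a misclassified test neighborhood of a node in $C_+$. If $\Gamma'>\Gamma$, it has too few nodes of $C_-$ to resemble a training neighborhood. We correct this by adding a suitably scaled training neighborhood of a node in $C_-$. That set usually has a negative sum, because the classifier is accurate on $C_-$. The union has the training composition and $1/\kappa$ times the training size. Joining $k$ such unions and subsampling gives a misclassified training neighborhood.

For the lower bound, we plant rare outliers so that one of them causes a test error, while $k$ are needed for a training error. Theorem 2 then follows from uniform convergence and from the same examples. For Theorem 3, we show that accuracy on both classes forces the convolved scores to concentrate, without any assumption on their tails. The midpoint of the two centers does not depend on the edge probabilities.

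## 2 Examples

### 2.1 The exponent under simple shifts

Let $(p,q)=(5\rho,\rho)$, the ratio used for training in the main synthetic experiments of [4]. The table evaluates Theorem 1 for several test graphs. It also lists the usual signal-to-noise ratio (SNR), $(p'-q')^2/(p'+q')$, relative to its training value.

| $(p',q')/\rho$ | Change in the graph | Relative SNR | $k$ |
|---|---|---|---|
| $(4.9,\ 0.4)$ | fewer edges of both kinds, higher homophily | 1.43 | 1 |
| $(4.7,\ 0.1)$ | still fewer edges, still higher homophily | 1.65 | 2 |
| $(4.95,\ 0.99)$ | 1% fewer edges | 0.99 | 2 |
| $(2,\ 0.4)$ | 60% fewer edges | 0.40 | 3 |
| $(50,\ 11)$ | ten times denser, slightly lower homophily | 9.35 | no guarantee |

The SNR does not determine which shifts are safe. Also, losing 1% of the edges has the same worst-case exponent as losing half of them.

### 2.2 Three or more classes

Take $K\ge3$ classes of equal size, give each node a score in $\mathbb R^K$, and predict the largest coordinate after convolution. Then no change of homophily is safe, in either direction.

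To see this, let $\Gamma_K=(p-q)/(p+(K-1)q)$ and suppose that $t=\Gamma_K'/\Gamma_K\ne1$. Fix $0<\delta<|1-t|/(Kt)$. Put $u_l=\delta e_l$ for $l\ne3$ and $u_3=\delta e_3-e_2$, and let $\bar u$ be the average of these vectors. Give the nodes of class $l$ the score $\bar u+(u_l-\bar u)/\Gamma_K$.

Under Assumption 2, the Chernoff bound shows that with high probability all convolved training scores in class $l$ equal $u_l+o(1)$. Every training node is then classified correctly. The test scores are $tu_l+(1-t)\bar u+o(1)$. The first coordinate minus the second tends to $(1-t)/K+t\delta$ on class 1 and to $(1-t)/K-t\delta$ on class 2. These numbers have the same sign, so an entire class is misclassified.

## 3 Degree concentration

Under Assumptions 1 and 2, the Chernoff bound and a union bound show that with probability $1-n^{-\omega(1)}$, uniformly in $i$,
$$|N_i\cap C_{y_i}|=(1+o(1))\frac{np}2,\qquad|N_i\cap C_{-y_i}|=(1+o(1))\frac{nq}2 .\tag{2}$$
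The same holds for the test graph.

For $r\in[0,1]^n$, let $B_r$ be the random set that contains each $j$ independently with probability $r_j$. Let $r_\pm$ equal $p$ on $C_\pm$ and $q$ on $C_\mp$. Equivalently,
$$r_\pm=\frac Dn(\mathbf 1\pm\Gamma y),\qquad\text{and likewise}\qquad r'_\pm=\frac{D'}n(\mathbf 1\pm\Gamma'y).\tag{3}$$
The following lemma removes the special role of a node in its own neighborhood. It needs only Assumption 1, and it applies to both graphs.

**Lemma 1.** *Let $I$ be uniform on $C_\pm$. For every family $\mathcal F$ of subsets of $[n]$, each of the probabilities $\mathbb P(N_I\in\mathcal F)$ and $\mathbb P(B_{r_\pm}\in\mathcal F)$ is at most twice the other plus $Ce^{-cD}$.*

*Proof.* For $i\in J\cap C_\pm$ we have $\mathbb P(N_i=J)=\mathbb P(B_{r_\pm}=J)/p$. Therefore
$$\mathbb P(N_I=J)=\frac{|J\cap C_\pm|}{p|C_\pm|}\,\mathbb P(B_{r_\pm}=J).$$
By the Chernoff bound, under either law the fraction lies in $[\frac12,2]$ except with probability $Ce^{-cD}$. ∎

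## 4 The transfer exponent

We first prove two inequalities for random subset sums and deduce the upper bound. We then construct the extremal features.

### 4.1 Bounds for random subset sums

Fix $f\in\mathbb R^n$ and let
$$Q(r)=\mathbb P\big(f(B_r)\le0\big).$$
The next proof combines averaging over disjoint sets, familiar from the Manickam–Miklós–Singhi problem [1, 7], with the fourth moment method [6]. See [18] for sharp inequalities related to its second step.

**Lemma 2.** *For each $t>0$ there is a constant $C_t$ such that, whenever $0<\|r\|_\infty\le1/\lceil t\rceil$,*
$$Q(r)\le C_t\big(Q(tr)^{1/\lceil t\rceil}+\|r\|_\infty\big).$$

*Proof.* Let $l=\lceil t\rceil$ and $M=\lfloor1/\|r\|_\infty\rfloor$, so that $M\ge l$ and $1/M\le2\|r\|_\infty$. Independently for each $j$, place $j$ in at most one of $M$ boxes, choosing each box with probability $r_j$. Each box has the law of $B_r$, and the union of the first $l$ boxes has the law of $B_{lr}$.

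Let $Z$ count the boxes with nonpositive sum, so that $\mathbb EZ=MQ(r)$. If the first $l$ boxes have nonpositive sums, so does their union. By exchangeability and Jensen's inequality,
$$Q(lr)\ge\frac{\mathbb E[Z(Z-1)\cdots(Z-l+1)]}{M(M-1)\cdots(M-l+1)}\ge\frac{\mathbb E[(Z-l+1)_+^l]}{M^l}\ge\Big(Q(r)-\frac{l-1}M\Big)_+^l .\tag{4}$$
This proves the lemma if $t=l$.

Otherwise, put $\theta=t/l$ and $v=\theta(1-\theta)>0$. We obtain $B_{tr}$ by keeping each element of $B_{lr}$ with probability $\theta$. Condition on $B_{lr}=J$, where $f(J)\le0$, and let $\xi_j$ indicate that $j$ is kept. The sum of the kept scores is at most
$$W=\sum_{j\in J}(\xi_j-\theta)f_j .$$
We claim that $\mathbb P(W\le0)\ge v/4$. We may assume that $\sigma^2=\mathbb EW^2=v\sum_{j\in J}f_j^2$ is positive. Since $\mathbb E(\xi_j-\theta)^4\le v$ and $3v^2\le v$, expanding gives $\mathbb EW^4\le\sigma^4/v$. By Hölder's inequality,
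$$(\mathbb E|W|)^2\ge\sigma^6/\mathbb EW^4\ge v\sigma^2 .$$
As $\mathbb EW=0$, we also have $\mathbb E|W|=2\mathbb EW_-\le2\sigma\,\mathbb P(W<0)^{1/2}$. This proves the claim. Hence $Q(tr)\ge\frac v4Q(lr)$, and (4) completes the proof. ∎

The second inequality is the mixing lemma for the biased disjointness graph, whose spectrum is used in [11].

**Lemma 3.** *If all entries of $r$ and $s$ lie in $(0,\vartheta]$, where $\vartheta\le\frac12$, then*
$$Q(r+s)\ge\tfrac12Q(r)Q(s)-2\vartheta^2 .$$

*Proof.* Independently for each $j$, place $j$ in $B$ with probability $r_j$, in $B'$ with probability $s_j$, and otherwise in neither. Then $B$ and $B'$ are disjoint, and their union has the law of $B_{r+s}$. Let $\chi_j$ and $\chi_j'$ be the indicators of $j\in B$ and $j\in B'$, standardized to mean zero and variance one. Then
$$|\mathbb E\chi_j\chi'_j|=\sqrt{\frac{r_js_j}{(1-r_j)(1-s_j)}}\le2\vartheta .$$
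The products $\chi_J=\prod_{j\in J}\chi_j$ form an orthonormal basis for the functions of $B$, and the $\chi'_J$ do so for $B'$. We have $\mathbb E\chi_J\chi'_{J'}=0$ for $J\ne J'$, and $|\mathbb E\chi_J\chi'_J|\le2\vartheta$ for $J\neq\emptyset$. Expanding the indicators of $f(B)\le0$ and $f(B')\le0$ in these bases and using Cauchy–Schwarz gives
$$Q(r+s)\ge\mathbb P\big(f(B)\le0,\ f(B')\le0\big)\ge Q(r)Q(s)-2\vartheta\sqrt{Q(r)Q(s)} .$$
It remains to apply $2\vartheta\sqrt x\le x/2+2\vartheta^2$. ∎

### 4.2 Proof of part 1 of Theorem 1

Let $\epsilon=\operatorname{err}(f)+e^{-cD}$, with $c$ from Lemma 1. We may assume that $\epsilon$ and $p$ are below a small constant, since otherwise the bound is trivial. Lemma 1, applied to both classes, gives
$$\mathbb P\big(f(B_{r_+})\le0\big)\le C\epsilon,\qquad\mathbb P\big(f(B_{r_-})\ge0\big)\le C\epsilon .\tag{5}$$
Thus $Q(r_+)\le C\epsilon$ and $Q(r_-)\ge\frac12$.

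Put $\gamma=(qp'-pq')/(p^2-q^2)$. The hypothesis $\Gamma'\ge\Gamma$ says exactly that $\gamma\ge0$. Substitution shows that $p'+\gamma q=p/\kappa$ and $q'+\gamma p=q/\kappa$, that is,
$$r'_++\gamma r_-=r_+/\kappa .\tag{6}$$
If $\gamma>0$, Lemma 2 with $r=r_-$ and $t=\gamma$ gives $Q(\gamma r_-)\ge c$, because $p$ is small. Lemma 3 and (6) then yield
$$Q(r'_+)\le C\big(Q(r_+/\kappa)+p^2\big).$$
If $\gamma=0$, this is immediate from (6). Next, Lemma 2 with $r=r_+/\kappa$ and $t=\kappa$ gives
$$Q(r_+/\kappa)\le C\big(Q(r_+)^{1/k}+p\big).$$
Hence $Q(r_+')\le C(\epsilon^{1/k}+p)$. By Lemma 1, the test error on $C_+$ is at most $C(\operatorname{err}(f)^{1/k}+p+e^{-cD})$. Replacing $(f,y)$ by $(-f,-y)$ gives the same bound on $C_-$. ∎

### 4.3 Features with outliers

Let $O\subseteq C_-$ have size $h\ge1$, where $hp=o(1)$. For a constant $a>0$, consider the one-dimensional features
$$x=y+aD\,\mathbf 1_O .$$
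Write $M_i=|N_i\cap O|$. On the event (2), uniformly in $i$,
$$\tilde x_i=\Gamma y_i+(a+o(1))M_i+o(1),\qquad\tilde x_i'=\Gamma'y_i+\Big(\frac{aD}{D'}+o(1)\Big)M'_i+o(1).\tag{7}$$
A union bound gives $\mathbb P(M_i\ge k)\le(hp)^k$ for $i\notin O$, and $\mathbb P(M_i\ge k)\le(hp)^{k-1}$ for $i\in O$. Since $h/n\le hp$, we obtain the first of the bounds
$$\frac1n\sum_i\mathbb P(M_i\ge k)\le2(hp)^k,\qquad\mathbb P(M'_i\ge1)\ge chp\quad(i\in C_-).\tag{8}$$
The second holds because $hp=o(1)$.

When $\Gamma'\ge\Gamma$, we choose $a$ so that
$$\kappa a>2\Gamma>(k-1)a .$$
This is possible because $k-1<\kappa$. Put $\delta=\Gamma-(k-1)a/2>0$. The inequality $\kappa a>2\Gamma$ is equivalent to $aD/D'>\Gamma+\Gamma'$, so (7) gives
$$\begin{aligned}
\tilde x_i&\ge\Gamma-o(1)&&\text{if }i\in C_+,\\
\tilde x_i&\le\Gamma-2\delta+o(1)&&\text{if }i\in C_-\text{ and }M_i\le k-1,\\
\tilde x'_i&\ge\Gamma+c&&\text{if }i\in C_-\text{ and }M'_i\ge1 .
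\end{aligned}\tag{9}$$

### 4.4 Proof of parts 2 and 3 of Theorem 1

For part 2, take $f=x-(\Gamma-\delta)\mathbf 1$. By (8) and (9),
$$\operatorname{err}(f)\le2(hp)^k+n^{-\omega(1)},\qquad\operatorname{err}'(f)\ge chp-n^{-\omega(1)} .$$
Since $p\ge1/n$, the choice $h=\lfloor\eta/p\rfloor$ proves the first claim. For the second, take $h=k-1$, so that $M_i\ge k$ is impossible.

For part 3, take $f=y-\frac12(\Gamma+\Gamma')\mathbf 1$. On the event (2), the convolution of $y$ is $\Gamma y_i+o(1)$ in the training graph and $\Gamma'y_i+o(1)$ in the test graph. So all training nodes are classified correctly, and all test nodes of $C_+$ are misclassified. ∎

## 5 Generalization

We now pass from a fixed score vector to classifiers that depend on the training graph. Assumptions 1 and 2 hold throughout this section.

### 5.1 A uniform bound for half-spaces

The convolved features are dependent, since each edge belongs to two neighborhoods. We handle this with two known results.

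*Finner's inequality* [10]. Consider finitely many independent random variables, and let each $F_i\ge0$ be a function of a nonempty subset of them. Let $a_i\ge0$, and suppose that for each variable the $a_i$ of the functions using it sum to at most $1$. Then $\mathbb E\prod_iF_i^{a_i}\le\prod_i(\mathbb EF_i)^{a_i}$. The resulting tail bounds are of the type in [12].

*The container lemma* [8, Theorem 2.6]. For a finite set $U\subset\mathbb R^d$ and $0<\zeta\le\frac12$, there is a family of $(d/\zeta)^{O(d)}$ subsets of $U$ with the following property. For every half-space $H$, some member $V$ satisfies $H\cap U\subseteq V$ and $|V\setminus H|\le\zeta|U|$.

The container lemma extends to any measure $\nu$ on $U$ of mass at most $1$, with the conclusion $\nu(V\setminus H)\le2\zeta$. Indeed, each of the finitely many sets $H\cap U$, for $H$ open or closed, is cut out by a hyperplane avoiding $U$. Replace each point by a nonempty cluster that none of these hyperplanes splits, with size nearly proportional to its mass. Apply the lemma to the clusters, and keep a point in $V$ when its whole cluster lies in the container.

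**Lemma 4.** *Consider finitely many independent, finitely valued random variables. For $i$ in a finite index set, let $(\xi_i,Z_i)\in\{0,1\}\times\mathbb R^d$ be a function of a nonempty subset of them. Let $\pi_i\ge0$ be weights with sum at most $1$. Suppose that each variable is used by indices of total weight at most $\theta$, where $\theta\ge1/n$. Put*
$$\hat\nu(H)=\sum_i\pi_i\xi_i\mathbf 1\{Z_i\in H\},\qquad\nu=\mathbb E\hat\nu .$$
*With probability at least $1-1/n$, every open or closed half-space $H$ satisfies*
$$\tfrac12\nu(H)-C\theta d\log n\le\hat\nu(H)\le2\nu(H)+C\theta d\log n .$$

*Proof.* For a fixed set $V$, Finner's inequality with $a_i=\pi_i/\theta$ gives
$$\mathbb Ee^{\pm\hat\nu(V)/\theta}\le\exp\big((e^{\pm1}-1)\nu(V)/\theta\big).$$
By Markov's inequality, $\frac12\nu(V)-\theta s\le\hat\nu(V)\le2\nu(V)+\theta s$ except with probability $2e^{-s}$.

Let $U$ be the set of possible values of the $Z_i$, and take containers for $\nu$ with $\zeta=1/n$. Together with their complements, they form a family of $n^{O(d)}$ sets. Each $H\cap U$ lies between two of these sets whose measures are within $2/n$ of $\nu(H)$. A union bound with $s=Cd\log n$ proves the lemma. ∎

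Apply the lemma to the nodes $i\in C_\pm$, with $\pi_i=1/|C_\pm|$, $\xi_i=\mathbf 1\{i\in S\}$ and $Z_i=\tilde X_i$. The independent variables are the edges and the $\xi_i$, so we may take $\theta=2/|C_\pm|$. Let $P_\pm$ be the law of $\tilde X_I$ for $I$ uniform on $C_\pm$. With probability $1-o(1)$ we have $|S\cap C_\pm|\ge\beta|C_\pm|/2$ and, for all half-spaces $H$,
$$\frac\beta2P_\pm(H)-\frac{Cd\log n}n\le\frac{|\{i\in S\cap C_\pm:\tilde X_i\in H\}|}{|C_\pm|}\le2\beta P_\pm(H)+\frac{Cd\log n}n .\tag{10}$$
On this event, all $(w,b)$ satisfy
$$\operatorname{err}(Xw+b\mathbf 1)\le C\Big(\widehat{\operatorname{err}}(w,b)+\frac{d\log n}n\Big).\tag{11}$$

### 5.2 Proof of Theorem 2

Part 1 follows from (11) and part 1 of Theorem 1, since $e^{-cD}\le p$.

For part 2, use the features of Section 4.3 with
$$\eta=\frac{n^{-1/k}}{\log n},\qquad h=\max\{k-1,\lfloor\eta/p\rfloor\}.$$
Then $\eta/2\le hp=o(1)$. If $h=k-1$, no node has $M_i\ge k$. Otherwise $hp\le\eta$, and by (8) the expected number of such nodes is at most $2n\eta^k=o(1)$. So by (9), with probability $1-o(1)$, the threshold $\Gamma-\delta$ separates the training data.

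The expected fraction of nodes with $M_i>0$ is $o(1)$. Hence, with probability $1-o(1)$, both classes have labeled nodes and some labeled node of $C_+$ has $M_i=0$. Any separator of the labeled data then has $w>0$, and by (7) its threshold $-b/w$ is at most $\Gamma+o(1)$. By (8) and the last line of (9), its test error is at least $chp\ge c\eta/2$.

For part 3, take $h=1$, $\delta=(\Gamma-\Gamma')/4$ and $a=2(\Gamma-\delta)$. By (7), the convolved training features are at least $\Gamma-o(1)$ on $C_+$ and at most $\Gamma-2\delta+o(1)$ on $C_-$. They are therefore separable. With probability $1-o(1)$, both classes have labeled nodes and the outlier has a labeled neighbor in $C_-$. Every separator then has $w>0$ and threshold at least
$$\Gamma-2\delta-o(1)=\tfrac12(\Gamma+\Gamma')-o(1).$$
A test node of $C_+$ that is not adjacent to the outlier has $\tilde x_i'=\Gamma'+o(1)$ and is misclassified. Thus $\operatorname{err}'(w,b)\ge\frac12-o(1)$. On the event (2), the threshold $0$ errs only at nodes with $M'_i=1$, so $\operatorname{err}'(1,0)\le Cp$. ∎

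In both examples, the threshold $\Gamma-\delta$ has margin at least $\delta/2$. For $R\ge4\delta^{-1}\log n$ this gives $\mathrm{OPT}(R)\le n^{-2}<(\log2)/|S|$. The minimizer of (1) then has $\widehat{\operatorname{err}}=0$, as asserted after Theorem 2.

### 5.3 Concentration of an accurate classifier

Accuracy on $C_+$ controls the lower tail of a neighborhood sum, and accuracy on $C_-$ controls the upper tail. Since $q>0$, every node contributes to both kinds of neighborhood. The two bounds can therefore be combined.

**Lemma 5.** *There is a constant $\epsilon_0>0$ with the following property. Suppose that $p\le\epsilon\le\epsilon_0$ and*
$$\mathbb P\big(f(B_{r_+})\le0\big)\le\epsilon,\qquad\mathbb P\big(f(B_{r_-})\ge0\big)\le\epsilon .$$
*Let $m_+>0>m_-$ be medians of $f(B_{r_+})$ and $f(B_{r_-})$, and scale $f$ so that $m_+-m_-=1$. Then there is a $g\in\mathbb R^n$ such that, for all $r\in\{r_\pm,r'_\pm\}$ and $0<\delta<1$,*
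$$\mathbb P\big(|f(B_r)-\langle r,g\rangle|>\delta\big)\le C\epsilon^{c\delta^2}.$$

*Proof. Step 1: truncation.* For $J\subseteq\{j:f_j<-1\}$, let $\varphi(J)=\mathbb P(B_{r_+}\cap J\ne\emptyset)$. If $\varphi(J)\le\frac14$, then the event $f(B_{r_+}\setminus J)\le m_+$ has probability at least $\frac14$. It is independent of the event $B_{r_+}\cap J\ne\emptyset$, and together they imply $f(B_{r_+})<0$. Thus $\varphi(J)\le\frac14$ implies $\varphi(J)\le4\epsilon$.

Adding one element to $J$ increases $\varphi$ by at most $p\le\epsilon$. Taking $\epsilon_0\le1/20$, induction gives $\varphi(J)\le4\epsilon$ for $J=\{j:f_j<-1\}$. Since $\varphi(J)\ge1-e^{-q|J|}$, we get $q|J|\le8\epsilon$. The same argument with $r_-$ bounds the number of $j$ with $f_j>1$. Put $g_j=f_j\mathbf 1\{|f_j|\le1\}$. For each of the four vectors $r$,
$$\mathbb P\big(f(B_r)\ne g(B_r)\big)\le C\epsilon .\tag{12}$$

*Step 2: variance.* Take $r=r_-$ and $G=g(B_r)$. By (12), if $\epsilon_0$ is small,
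$$\mathbb P(G\ge0)\le C\epsilon,\qquad\mathbb P(-1\le G\le0)\ge\tfrac14 .$$
Let $\sigma^2=\operatorname{Var}G$. The centered summands of $G$ are bounded by $1$, so by the Berry–Esseen theorem a unit interval has probability at most $3/\sigma$. Hence $\sigma\le12$, and Chebyshev's inequality gives $\mathbb EG\ge-25$. With $W=G-\mathbb EG$ and $L=300$, we obtain
$$\sum_jr_jg_j^2\le2\sigma^2\le L,\qquad\mathbb P(W\ge L/2)\le C\epsilon .\tag{13}$$

*Step 3: exponential moments.* For $t\ge0$, tilt the law of $B_r$ by $e^{tW}/\mathbb Ee^{tW}$. The elements remain independent, with probabilities
$$r_j(t)=\frac{r_je^{tg_j}}{1-r_j+r_je^{tg_j}} .$$
The tilted mean of $W$ is $s(t)=\sum_j|g_j|\,|r_j(t)-r_j|$. The tilted variance is at most $\sum_jg_j^2r_j(t)\le L+s(t)$.

Suppose that $s(t)=L$. By Chebyshev's inequality, $W\in[L/2,3L/2]$ with tilted probability at least $\frac12$. Since $\mathbb Ee^{tW}\ge1$, undoing the tilt gives
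$$\mathbb P(W\ge L/2)\ge\tfrac12e^{-3Lt/2}.$$
Let $T=\log(1/\epsilon)/(3L)$. For $t\le T$ the right side is at least $\sqrt\epsilon/2$, which contradicts (13) if $\epsilon_0$ is small. As $s$ is continuous and $s(0)=0$, it follows that $s(T)<L$.

We have $q\le r_j\le\frac12$ and $r_je^T\le1$. Therefore
$$g_j\big(r_j(T)-r_j\big)=\frac{r_j(1-r_j)\,g_j(e^{Tg_j}-1)}{1-r_j+r_je^{Tg_j}}\ge\frac q4\,g_j(e^{Tg_j}-1).$$
Summing gives $q\sum_jg_j(e^{Tg_j}-1)\le4L$. Steps 2 and 3 applied to $-g$ and $r_+$ give $q\sum_jg_j(1-e^{-Tg_j})\le4L$. Adding the two bounds,
$$q\sum_jg_j\sinh(Tg_j)\le4L .\tag{14}$$

*Step 4: the Chernoff bound.* For $|\lambda|\le1$ and real $z$,
$$e^{\lambda z}-1-\lambda z\le\lambda^2(e^{|z|}-1-|z|)\le2\lambda^2(\cosh z-1)\le\lambda^2z\sinh z .$$
Now let $r$ be any of the four vectors. Its entries are at most $Cq$, so (14) gives
$$\log\mathbb Ee^{\lambda T(g(B_r)-\langle r,g\rangle)}\le\sum_jr_j\big(e^{\lambda Tg_j}-1-\lambda Tg_j\big)\le C_1\lambda^2T$$
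for a constant $C_1\ge1$. Taking $\lambda=\pm\delta/(2C_1)$ yields
$$\mathbb P\big(|g(B_r)-\langle r,g\rangle|>\delta\big)\le2e^{-\delta^2T/(4C_1)} .$$
Together with (12), this proves the lemma. ∎

### 5.4 Proof of Theorem 3

Work on the event of (10). Fix $(w,b)$, and let
$$f=Xw+b\mathbf 1,\qquad\epsilon=C_0\Big(\widehat{\operatorname{err}}(w,b)+\frac{d\log n}n+p\Big).$$
Let $\delta\le\frac14$ be a constant to be chosen below. We may assume that $\epsilon$ is smaller than a constant depending on $\delta$, since otherwise the claim is trivial. If $C_0$ is large, then (11) and Lemma 1 show that $f$ satisfies the hypotheses of Lemma 5. We scale $(w,b)$ as in that lemma, which changes no prediction.

Put $u=\frac Dn\langle\mathbf 1,g\rangle$ and $v=\frac Dn\langle y,g\rangle$. By (3),
$$\langle r_\pm,g\rangle=u\pm\Gamma v,\qquad\langle r'_\pm,g\rangle=\frac{D'}D(u\pm\Gamma'v).$$
The probability in Lemma 5 is less than $\frac12$, so $|u\pm\Gamma v-m_\pm|\le\delta$. In particular, $|u|\le1$ and $\frac14\le\Gamma v\le\frac34$.

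The sets $B_{r_\pm}$ and $B_{r'_\pm}$ have sizes $(1+o(1))D$ and $(1+o(1))D'$, except with probability $n^{-\omega(1)}$. Hold $f$ fixed, draw new graphs, and let $I$ be uniform on $C_\pm$. Lemmas 5 and 1 show that, except with probability $C\epsilon^{c\delta^2}$,
$$\Big|D\frac{f(N_I)}{|N_I|}-(u\pm\Gamma v)\Big|\le C_2\delta,\qquad\Big|D\frac{f(N'_I)}{|N'_I|}-(u\pm\Gamma'v)\Big|\le C_2\delta,\tag{15}$$
where $C_2$ does not depend on $\delta$.

The values of $\tilde X_I$ that violate the first inequality form a union of two half-spaces. By (10), and since $\epsilon$ is small, fewer than half of the labeled nodes of each class violate it in the actual training graph. Hence the medians satisfy
$$\big|D(\tau_\pm(w)+b)-(u\pm\Gamma v)\big|\le C_2\delta .$$
Averaging over the two classes gives $|D(b-b^\circ(w))-u|\le C_2\delta$.

The score of $(w,b^\circ(w))$ at a test node $i$ is $f(N'_i)/|N'_i|-(b-b^\circ(w))$. Whenever the second inequality of (15) holds, $D$ times this score is within $2C_2\delta$ of $y_i\Gamma'v$. Since $v\ge\frac14$, its sign is correct if we choose $\delta<\Gamma'/(8C_2)$. Thus $\operatorname{err}'(w,b^\circ(w))\le C\epsilon^{c\delta^2}$. ∎

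### 5.5 Proof of Proposition 4

Swap the rows $X_j$ and $X'_j$ according to independent fair coins. This preserves the law of $(X,X')$. Condition on the matrices before the swaps, so that only the coins are random.

For each class, apply Lemma 4 to the pairs $(i,J)$ with $i\in C_\pm\cap J$. Give such a pair the weight $\mathbb P(N'_i=J)/|C_\pm|$, let $\xi=1$, and let $Z$ be the average of the rows of $X$ over $J$. Coin $j$ is used only when $j\in J$, so we may take $\theta=p'+1/|C_\pm|\le Cp$.

Then $\hat\nu$ is the law of the convolved test feature of a uniform node of $C_\pm$. Using $X'$ in place of $X$ gives a measure $\hat\nu'$ with the same mean $\nu$. With probability $1-O(1/n)$, all half-spaces satisfy
$$\hat\nu'(H)\le2\nu(H)+Cpd\log n\le4\hat\nu(H)+Cpd\log n .$$
Take $H$ to be the region where $(w,b)$ misclassifies the class, and average over the two classes with weights $|C_\pm|/n$. ∎

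## 6 Conclusion and Future Work

We determined which shifts of a symmetric two-class block model preserve the accuracy of a graph convolution for all node features. They are the shifts that do not lower homophily, and their worst-case cost is a $k$-th root of the training error, with $k=\lceil\kappa\rceil$. When homophily falls but stays positive, the learned weights remain useful and only the bias must be changed. We leave three questions open.

1. The exponent $c$ in Theorem 3 is not optimized. What is its best value?
2. The lower bound in part 2 of Theorem 2 is one-dimensional. Is the factor $d^{1/k}$ in part 1 necessary?
3. Our arguments use the fact that one convolution classifies a node by the sign of a subset sum. Is there still a finite exponent after two or more convolutions, and is it an integer?
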